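# Minimax rates for transitivity in dynamic networks with few common friends per pair

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast state dependence and a taste for transitivity can be learned from four waves of a single network, in the logit model with pair-specific fixed effects of Dano, Graham and Sbai Sassi (2026). We assume that each pair is unable to link, is permanently linked, or has a bounded fixed effect. We also assume that each pair lies in at most $\tau$ potential triangles that are not entirely permanent. Degrees are unrestricted. Let $n$ count the non-permanent pairs that share a potential triangle with another such pair. The minimax rate is $n^{-1/(\tau+1)}$, so uniform root-$n$ estimation is impossible when $\tau\ge2$. More finely, for each distribution of triangles across these pairs we give an explicit rate. A conditional logit estimator with no tuning parameters attains it, and no estimator improves on it when the number of agents $N$ is at least a constant multiple of $n$. The least favorable networks contain permanent links and have degrees at most $N^{\epsilon}$, for any fixed $\epsilon>0$. The root-$n$ rate returns if degrees are bounded, or if the econometrician knows which pairs are able to link.

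**JEL Codes:** C23, C25, C31

**Keywords:** Network Formation, Transitivity, Homophily, Fixed Effects, Conditional Likelihood, Minimax Rate

---

Suppose that agents $i$ and $j$ become friends, and that $j$ already has a friend $k$. If agents value common friends, the new link raises the return to a link between $i$ and $k$. Now suppose that $i$ and $k$ are never seen linked. They may have been too far apart, in some unobserved sense, for a link to be possible. Or they may have been able to link and have declined. In the first case their behavior does not enter the likelihood. In the second it does, together with their unknown fixed effect. This paper measures the statistical cost of not knowing which case applies.

The setting is the model of Graham (2016) and Dano, Graham and Sbai Sassi (2026), hereafter DGS. A pair's payoff from linking depends on its own past link, on its number of common friends, and on a fixed effect that absorbs homophily. DGS remove the fixed effects by conditioning on *star systems*, small sets of changing links whose surroundings stay fixed between two waves. Their estimator converges no faster than $\sqrt N$, and in some networks star systems disappear. They leave open how information accumulates in general, and how much of it their conditioning discards.

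We answer these questions, at the level of rates, for a class of networks with no restriction on degrees. Each pair is unable to link, is permanently linked, or has a bounded fixed effect. Each pair lies in at most $\tau$ potential triangles, not counting those that are entirely permanent. Let $n_s$ be, roughly, the number of informative pairs with at least $s$ potential common friends, and let $n_{\tau+1}=0$. The rate is

$$\min_{1\le s\le\tau}\left\{\frac1{\sqrt{n_s}}+\frac{n_{s+1}}{n_s}\right\}.$$

It is attained by a conditional logit fitted only to pairs with many *observed* common friends, since such pairs are unlikely to have further, unobserved ones.

The main result is the converse. When $N$ is at least a constant multiple of $n_1$, no procedure improves on this rate uniformly over networks whose counts are of the given orders. This covers the full conditional likelihood and every method based on moment equalities or inequalities. In the worst case the rate is $n_1^{-1/(\tau+1)}$. An econometrician who is told only which pairs can link attains $n_1^{-1/2}$.

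The estimator descends from the conditional likelihoods of Cox (1958) and Chamberlain (1985), and its likelihood calculation adapts that of DGS. Its trade-off between bias and variance recalls Honoré and Kyriazidou (2000). For single agents, Honoré and Weidner (2020) avoid that trade-off with exact moment conditions, in the spirit of Bonhomme (2012). Dano (2023) and Dano, Honoré and Weidner (2025) derive restrictions free of fixed effects for network models. Our lower bound shows that no such device removes the trade-off in the class studied here. Gao and Niu (2026) give identifying inequalities for a broader model with covariates.

Earlier impossibility results for short binary panels come from non-logistic errors (Chamberlain, 2010), time dummies (Hahn, 2001), or unrestricted feedback (Bonhomme, Dano and Graham, 2023). None of these is present here. Our proof borrows three ideas. Partial fractions were used to analyze dynamic logit likelihoods by Dano (2023). Poissonized priors with matching moments are a standard tool (e.g., Wu and Yang, 2016). Klusowski and Wu (2018) obtain lower bounds for sampled graphs by matching counts of connected subgraphs. The new ingredient is an algebraic result, Lemma 2, on what links that never form can conceal.

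Section 1 gives the model and assumptions, and Section 2 constructs the estimator. Section 3 states the upper and lower bounds. Section 4 describes the least favorable networks. Longer proofs are in the appendices.

We write $e=ij$ for a dyad, $\Lambda$ for the logistic distribution function, and $x\asymp y$ when $x/y$ is bounded above and away from zero. The positive constants $c$ and $C$ may change from line to line. They never depend on $N$.

## 1 A class of dynamic networks

There are $N$ agents. Let $D_{et}$ indicate whether dyad $e$ is linked in period $t$, and let $R_{ijt}=\sum_kD_{ikt}D_{jkt}$. Links form according to

$$D_{et}=\mathbf 1\left(\alpha D_{e,t-1}+\beta R_{e,t-1}+A_e\ge U_{et}\right),\qquad t=1,2,3, \tag{1}$$

where the $U_{et}$ are independent standard logistic variables. The econometrician observes $\mathbf D_0,\dots,\mathbf D_3$ and wishes to learn $\theta=(\alpha,\beta)'$. We call $(\mathbf A,\mathbf D_0)$ the *design* and condition on it. Fix $\bar A>0$ and an integer $\tau\ge1$.

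**Assumption 1** (Parameter Space). *$\theta\in\Theta$, a compact convex subset of $\mathbb R^2$ with nonempty interior.*

**Assumption 2** (Heterogeneity). *Each dyad is either infeasible ($A_e=-\infty$, $D_{e0}=0$), permanent ($A_e=+\infty$, $D_{e0}=1$), or flexible ($|A_e|\le\bar A$, $D_{e0}$ arbitrary).*

The permanent and flexible dyads form the *opportunity graph*, which is not observed. A triangle of this graph is *live* if at least one of its sides is flexible.

**Assumption 3** (Bounded Triangle Counts). *Each dyad lies in at most $\tau$ live triangles.*

**Definition 1** (Triangle Profile). For a flexible dyad $e$, let $\tau_e$ be the number of triangles of the opportunity graph that contain it. The dyad is *informative* if one of these triangles has a second flexible side. The *profile* of the design is $\mathbf n=(n_1,\dots,n_\tau)$, where

$$n_s=1+\#\{e\text{ informative}:\tau_e\ge s\}.$$

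With the convention $n_{\tau+1}=0$, define

$$\rho(\mathbf n)=\min_{1\le s\le\tau}\left\{n_s^{-1/2}+n_{s+1}/n_s\right\}. \tag{2}$$

### Comments on the assumptions

First, the fixed effects of flexible dyads may be arranged in any way, and may be related in any way to their initial links. Infeasible dyads represent strong homophily, as in Example 2 of DGS. Permanent dyads represent ties, such as kinship, that do not respond to incentives during the sample.

Second, Assumption 3 keeps the transitivity payoff of a flexible dyad bounded. Its link probability therefore stays in $[c,1-c]$ in every period. Slow learning below is not caused by choices becoming deterministic, as it is in the dense example of DGS.

Third, a flexible dyad that is not informative has the same number of common friends in every period. Its transitivity payoff is absorbed by its fixed effect. The natural sample size for $\beta$ is thus $n_1$.

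## 2 Conditional likelihood for anchored movers

**Definition 2** (Anchored Mover). The dyad $e=ij$ is an *anchored mover* if

(i) $D_{e1}\ne D_{e2}$;

(ii) $i$ and $j$ have the same set $\mathcal K_e$ of common friends in periods 1 and 2;

(iii) $R_{f2}-R_{f1}=D_{e2}-D_{e1}$ for $f\in\{ik,jk\}$ and every $k\in\mathcal K_e$.

It is *saturated* if, in addition, $|\mathcal K_e|=\tau_e$.

Being anchored is observable, but being saturated is not. For an anchored mover define

$$T_e=(D_{e2}-D_{e1})\Big(D_{e3}-D_{e0},\ \ R_{e1}-R_{e0}+\sum_{k\in\mathcal K_e}(D_{ik3}+D_{jk3}-2)\Big)'.$$

To *swap* $e$ is to exchange $D_{e1}$ and $D_{e2}$, leaving all other links alone. A swap preserves Definition 2 and changes the sign of $T_e$.

**Lemma 1** (Swap). *Under Assumption 2, let $e$ be a saturated anchored mover in a network sequence of positive probability. The probability of this sequence is $\exp(T_e'\theta)$ times that of the sequence with $e$ swapped.*

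*Proof.* The likelihood is a product of logit terms over flexible dyads. Suppose the swap alters the common-friend count of a flexible dyad $f$. Then $f$ and $e$ are sides of one triangle of the opportunity graph. By saturation, $f\in\{ik,jk\}$ for some $k\in\mathcal K_e$. Hence $D_{f1}=D_{f2}=1$, and by (iii) the swap exchanges $R_{f1}$ and $R_{f2}$. For $e$ itself, $R_{e1}=R_{e2}$.

The swap therefore permutes each dyad's logit denominators. It also preserves $\sum_tD_{ft}$ for every $f$, so the fixed effects cancel from the numerators. In the log likelihood ratio, $e$ contributes

$$(D_{e2}-D_{e1})\{\alpha(D_{e3}-D_{e0})+\beta(R_{e1}-R_{e0})\}.$$

Each flexible side $f$ contributes $\beta(D_{e2}-D_{e1})(D_{f3}-1)$. The same expression is zero for a permanent side. ∎

To see why saturation matters, return to the opening example. Let $jk$ be present in periods 1 and 2. Let $ik$ be absent throughout, with $r$ and $r'$ common friends other than $j$ in those two periods. Put $a=e^{A_{ik}}$ and $b=e^\beta$. This dyad multiplies the odds of $(D_{e1},D_{e2})=(0,1)$ against $(1,0)$ by

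$$\frac{(1+ab^{r+1})(1+ab^{r'})}{(1+ab^{r})(1+ab^{r'+1})}.$$

When $\beta\neq0$, the factor equals one only if $a=0$ or $r=r'$. A stable neighborhood enforces $r=r'$ for every friend $k$, which can be a rare event when degrees are large. Saturation instead ensures that $a=0$.

### The estimator

Let $\mathcal E_s$ be the set of anchored movers with at least $s$ common friends. Define

$$\hat\theta_s\in\arg\max_{\theta\in\Theta}\sum_{e\in\mathcal E_s}\log\Lambda(T_e'\theta),\qquad V_s=\sum_{e\in\mathcal E_s}T_eT_e',\qquad \hat n_s=1+\lambda_{\min}(V_s).$$

A member of $\mathcal E_s$ can fail to be saturated only if it is informative and $\tau_e\ge s+1$. The two terms in (2) are thus the sampling error and the contamination at level $s$. Let $\hat s$ be the smallest minimizer over $s\ge1$ of

$$\hat n_s^{-1/2}+\hat n_{s+1}/\hat n_s, \tag{3}$$

and set $\hat\theta=\hat\theta_{\hat s}$. Computing $\hat\theta$ requires no knowledge of $\tau$, $\bar A$ or the profile.

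## 3 Rates of convergence for $\alpha$ and $\beta$

### Upper and lower bounds

**Theorem 1** (Upper Bound). *For each $\eta>0$ there is a constant $C$, depending only on $(\eta,\tau,\bar A,\Theta)$, such that under Assumptions 1 to 3,*

$$\Pr\big(\|\hat\theta-\theta\|>C\rho(\mathbf n)\big)\le\eta .$$

For numbers $\bar n_1\ge\dots\ge\bar n_\tau\ge1$, let $\mathcal C_N(\bar{\mathbf n},\kappa)$ be the set of designs on $N$ agents that satisfy Assumptions 2 and 3 and have $\bar n_s/\kappa\le n_s\le\kappa\bar n_s$ for all $s\le\tau$. On this set $\rho(\mathbf n)\le\kappa^2\rho(\bar{\mathbf n})$.

**Theorem 2** (Lower Bound). *Let Assumption 1 hold and fix $\epsilon\in(0,1)$. There are constants $c,\kappa,\underline n$, depending only on $(\epsilon,\tau,\bar A,\Theta)$, with the following property. If $\bar n_1\ge\underline n$ and $N\ge\kappa\bar n_1$, then for every unit vector $v$ and every estimator $\tilde\theta$,*

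$$\sup\ \Pr\big(|v'(\tilde\theta-\theta)|\ge c\,\rho(\bar{\mathbf n})\big)\ge\tfrac14 .$$

*The supremum is over $\theta\in\Theta$ and over designs in $\mathcal C_N(\bar{\mathbf n},\kappa)$ whose opportunity graph has maximum degree at most $\bar n_1^{\epsilon}$.*

Both theorems are proved in Appendix B. Since $v$ is arbitrary, the lower bound applies to $\alpha$ and to $\beta$ separately. Maximizing over profiles gives the following.

**Corollary 1** (Minimax Rate). *Under Assumptions 1 to 3, the minimax rate over designs with at least $n$ informative dyads is $n^{-1/(\tau+1)}$. For any fixed $\epsilon>0$, the lower bound already holds for designs with $N\asymp n$ and maximum degree at most $N^\epsilon$.*

In particular, no polynomial rate is uniformly attainable for all $\tau$. The next result locates the source of the loss.

**Proposition 1** (Benchmarks). *Let Assumptions 1 to 3 hold.*

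*(i) If the opportunity graph is known, the conditional logit fitted to saturated anchored movers has error $O_p(n_1^{-1/2})$, uniformly.*

*(ii) If the opportunity graph has bounded degree, the two-star estimator of DGS has error $O_p(n_1^{-1/2})$, uniformly.*

Unknown *values* of the fixed effects are therefore compatible with the root-$n_1$ rate. The slower rate arises when degrees grow and the set of feasible dyads is unknown.

### Examples

**Example 1** (One Triangle per Dyad). Ruzsa and Szemerédi (1978) constructed graphs with $N^{2-o(1)}$ edges in which each edge lies in exactly one triangle. Take such an opportunity graph, with all its edges flexible. Theorem 1 gives an error of order $N^{-1+o(1)}$. The $\sqrt N$ ceiling on star systems is thus not a ceiling for the model.

**Example 2** (Two Triangles per Dyad). Let $\tau=2$ and $n_1\asymp N$, in the range covered by Theorem 2. The minimax rate is

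$$\min\{N^{-1/2}+n_2/N,\ n_2^{-1/2}\}.$$

It is $N^{-1/2}$ when $n_2=O(\sqrt N)$, and again when $n_2\asymp N$. At $n_2\asymp N^{2/3}$ it is $N^{-1/3}$. Dyads with a second triangle are then numerous enough to contaminate the others, but too few to replace them.

In general, $\rho(\mathbf n)\asymp n_1^{-1/2}$ exactly when the profile has a gap: $n_s\asymp n_1$ and $n_{s+1}=O(\sqrt{n_1})$ for some $s$.

## 4 Least favorable networks

Theorem 2 says that the contamination cannot be estimated and subtracted. This needs an argument, because a flexible dyad that happens to stay unlinked would have appeared with probability bounded away from zero. The dyads that do appear might be expected to reveal the effect of those that do not. We now describe networks in which they fail to do so.

Fix a finite graph of *types* with the following extension property. For any disjoint sets $U,W$ of types with $|U|+|W|\le5^\tau$, some further type is adjacent to all of $U$ and to none of $W$. By a union bound, a large random graph with edge probability $1/2$ has this property with positive probability.

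Agents are divided into blocks. Each agent has a type and a side, left or right. Two agents are permanently linked when they share a block and a side and have adjacent types.

**Definition 3** (Template). A *template* is a tree whose vertices have distinct types and whose edges join left to right vertices. Two edges *interact* if they share a vertex and their other endpoints have adjacent types. The template has *level $s$* if it has at most $5^s$ edges and each edge interacts with at most $s$ others. A *cluster* of level $s$ is a finite, possibly empty, list of level-$s$ templates, with a fixed effect in $[-\bar A,\bar A]$ on each edge.

We place vertex-disjoint copies of templates in each block, uniformly at random subject to sides and types. Their edges are flexible and are absent in period 0. All remaining dyads are infeasible.

The live triangles then correspond exactly to pairs of interacting edges. For a flexible dyad, $R_{et}$ is the number of interacting edges present in period $t$, so different templates evolve independently. A permanent link lies in at most one live triangle, because templates are trees. Templates of level at most $\tau$ therefore yield designs that satisfy Assumptions 2 and 3.

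A *history* $\omega$ of a cluster records $(D_{e1},D_{e2},D_{e3})$ for each edge. Delete the edges with history $000$. Each remaining component with at least one edge, together with its sides, types and histories, is a *piece*. A piece with one edge is a *single*. Given the number of pieces of each kind in a block, the observed block is a uniformly random placement of those pieces. The piece counts are therefore sufficient statistics. The data do not record which pieces came from the same cluster.

Assign a variable $z_p$ to each possible piece, and let $\mathcal Z$ be the ring of real polynomials in these variables. Let $z^\omega$ be the product of the variables of the pieces of $\omega$. The generating function of a cluster $\sigma$ is

$$\phi_\sigma^\theta=\sum_\omega\Pr(\omega;\theta,\sigma)\,z^\omega .$$

Fix $\theta_0\in\operatorname{int}\Theta$ with $\beta_0\ne0$ and $\alpha_0/\beta_0\notin\mathbb Z$. Let $\mathcal R_s$ be the linear span of the $\phi_\sigma^{\theta_0}$ over level-$s$ clusters. It is a subalgebra of $\mathcal Z$, since joining clusters multiplies their generating functions. Let $\mathcal P\subset\mathcal Z$ be the ring of polynomials in the variables of singles. Let $\mathcal I$ be the ideal of $\mathcal P$ generated by the $z_p-1$.

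**Lemma 2** (Imitation). *Let $1\le s<\tau$ and $k\ge1$. For every history $\omega$ of a level-$s$ cluster,*

$$z^\omega\in\mathcal R_{s+1}+\mathcal I^k\mathcal Z .$$

The proof is in Appendix A. The lemma says that *any* change in the behavior of level-$s$ clusters can be imitated at $\theta_0$ by changing the frequencies of level-$(s+1)$ clusters. The remainder is a $k$th difference in the counts of singles, and it is undetectable when singles are plentiful.

Imitating a shift of size $\delta$ in $\theta$ at level $s$ requires of order $\delta n_s$ clusters at level $s+1$. The shift can thus be hidden if $\delta$ is small relative to $n_{s+1}/n_s$. It need not be hidden if $\delta$ is small relative to $n_s^{-1/2}$. These two conditions produce (2).

## 5 Conclusion

With four waves and bounded triangle counts, the precision with which transitivity can be separated from homophily is governed by the triangle profile of an unobserved opportunity graph. Root-$n$ estimation is possible when the profile has a gap, when degrees are bounded, or when that graph is known. Otherwise it can fail for every estimator. Outside information on which pairs could have linked can therefore change the rate of convergence.

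Several questions remain. The lower bound uses permanent links and polynomially growing degrees, and we do not know whether either can be dispensed with. It does not cover profiles with $n_1$ of larger order than $N$. We have not derived a limit distribution, tracked the dependence of the constants on $\tau$, or studied longer panels.

## References

Bonhomme, S. (2012). Functional differencing. *Econometrica* 80, 1337–1385.

Bonhomme, S., K. Dano and B. S. Graham (2023). Identification in a binary choice panel data model with a predetermined covariate. *SERIEs* 14, 315–351.

Chamberlain, G. (1985). Heterogeneity, omitted variable bias, and duration dependence. In J. J. Heckman and B. Singer (eds.), *Longitudinal Analysis of Labor Market Data*. Cambridge University Press.

Chamberlain, G. (2010). Binary response models for panel data: identification and information. *Econometrica* 78, 159–168.

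Cox, D. R. (1958). The regression analysis of binary sequences. *Journal of the Royal Statistical Society B* 20, 215–242.

Dano, K. (2023). Transition probabilities and moment restrictions in dynamic fixed effects logit models. arXiv:2303.00083.

Dano, K., B. S. Graham and Y. Sbai Sassi (2026). Homophily and transitivity in dynamic network formation. arXiv:2609.14049.

Dano, K., B. E. Honoré and M. Weidner (2025). Binary choice logit models with general fixed effects for panel and network data. arXiv:2508.11556.

Gao, W. Y. and Y. Niu (2026). Identification in dynamic dyadic network formation models with fixed effects. arXiv:2604.07488.

Graham, B. S. (2016). Homophily and transitivity in dynamic network formation. NBER Working Paper 22186.

Hahn, J. (2001). The information bound of a dynamic panel logit model with fixed effects. *Econometric Theory* 17, 913–932.

Honoré, B. E. and E. Kyriazidou (2000). Panel data discrete choice models with lagged dependent variables. *Econometrica* 68, 839–874.

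Honoré, B. E. and M. Weidner (2020). Moment conditions for dynamic panel logit models with fixed effects. arXiv:2005.05942.

Klusowski, J. M. and Y. Wu (2018). Counting motifs with graph sampling. arXiv:1802.07773.

Ruzsa, I. Z. and E. Szemerédi (1978). Triple systems with no six points carrying three triangles. *Colloquia Mathematica Societatis János Bolyai* 18, 939–945.

Wu, Y. and P. Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62, 3702–3720.

# Appendices

## A Preliminary results

Throughout this appendix $\theta=\theta_0$.

### A.1 A basis for the likelihood

For an edge with $a=e^A$, and for $y\in\{0,1\}$ and integers $r\ge0$, define

$$Q_{0,r}=\frac{ae^{\beta r}}{1+ae^{\beta r}},\qquad Q_{1,r}=\frac{a}{1+ae^{\alpha+\beta r}},\qquad Q'_{y,r}=\frac{a^{1+y}}{(1+ae^{\alpha y+\beta r})^2}.$$

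The numbers $\alpha y+\beta r$ are distinct. By inspection of poles, the functions $1$, $a$, $Q_{y,r}$ and $Q'_{y,r}$ are therefore linearly independent. Square brackets denote coefficient functionals in this basis, as in $[Q_{y,r}]$.

Consider a template $H$, and multiply its likelihood by $\prod_u(1+a_u)$, the product being over its edges. An edge with history $(d_1,d_2,d_3)$ and common-friend counts $r_1,r_2$ then contributes

$$a^{d_1}\Pr(d_2\mid d_1,r_1)\Pr(d_3\mid d_2,r_2).$$

Fix $(d_1,d_2)$ for every edge. The two contributions of an edge, for $d_3=0$ and $d_3=1$, span the same plane as the two functions listed below for its value of $(d_1,d_2)$.

| Letter | $(d_1,d_2)$ | Function |
|---|---|---|
| $\mathsf S_y$ | $(y,y)$ | $a^y-Q_{y,r_1}$ |
| $\mathsf L_y$ | $(y,y)$ | $Q_{y,r_1}-Q_{y,r_2}$ if $r_1\ne r_2$; $\;Q'_{y,r_1}$ otherwise |
| $\mathsf F_y$ | $(y,1-y)$ | $Q_{y,r_1}$ |
| $\mathsf B_y$ | $(1-y,y)$ | $Q_{y,r_2}$ |

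Indeed, summing over $d_3$ gives $\mathsf S_y$ or $\mathsf F_y$. The contribution of $(y,y,1-y)$ is a nonzero multiple of $\mathsf L_y$. When $d_1\ne d_2$ the two poles differ, and the claim is a partial fraction expansion.

We call $y$ the *base* of the letter. The letters $\mathsf S,\mathsf L$ are *stayers*. The letters $\mathsf F,\mathsf B$ are *movers*, and they are *opposite* to each other. An edge is *displaced* in period $t\in\{1,2\}$ if $d_t\ne y$. Thus $\mathsf B$ is displaced in period 1 only, and $\mathsf F$ in period 2 only.

A mover's function uses its count in the period in which it is not displaced. Consequently:

(M) An interacting edge with base 0 adds one to the count in a mover's function if and only if it is the opposite mover.

The functional $\mathrm{Mov}=[a^y]+\sum_r[Q_{y,r}]$ sends movers with base $y$ to 1 and stayers to 0.

A *word* $w$ assigns a letter to each edge. Let $\langle w\rangle$ be the product of the associated functions. Changing basis gives

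$$\prod_u(1+a_u)\cdot\phi^{\theta_0}_{(H,\mathbf A)}=\sum_w\psi_H(w)\langle w\rangle, \tag{4}$$

where the coefficients $\psi_H(w)\in\mathcal Z$ are an invertible linear transform of the monomials $z^\omega$.

Applying a linear functional in each variable $a_u$ to (4) yields a linear combination of generating functions of $H$. This holds because linearly independent rational functions remain independent on an open set. Functions with different bases lie in independent subspaces, so we may also fix the base of each edge. We omit the bases once they are fixed.

For a one-edge template, write $\zeta_\ell\in\mathcal P$ for the coefficient of letter $\ell$. Setting every $z_p=1$ amounts to summing over $d_3$. Hence

$$\zeta_{\mathsf F}-1\in\mathcal I,\qquad \zeta_{\mathsf B}\in\mathcal I. \tag{5}$$

Suppose that $H$ is obtained from $H^-$ by attaching a path $u,u'$ of two edges, with $u'$ outermost. The coefficient of $\mathsf S_0$ on $u$ is obtained by giving $u$ the history $000$. This separates $u'$ from $H^-$, and $u$ then adds to no count. We obtain the *product rule*

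$$\psi_H(w,\mathsf S_0,\ell)=\zeta_\ell\,\psi_{H^-}(w), \tag{6}$$

where $\zeta_\ell$ refers to $u'$.

### A.2 Two lemmas

**Lemma 3** (Singles). *If $\tau\ge2$, then $\mathcal P\subset\mathcal R_2+\mathcal I^k$ for every $k$.*

*Proof.* Let $\mathcal R=\mathcal R_2\cap\mathcal P$, and fix a base $y$. For a one-edge template, taking coefficients in (4) shows that $\zeta_{\mathsf S}$, $\zeta_{\mathsf L}$ and $\zeta_{\mathsf F}+\zeta_{\mathsf B}$ lie in $\mathcal R$.

Next take a path of three edges in which consecutive edges interact. Give the ends base $y$ and the middle edge base 0. Apply $[a^y]+[Q_{y,0}]$ to each end and $[Q_{0,1}]$ to the middle. The middle edge has count 1 in a period exactly when one end is displaced and the other is not.

If the middle edge is a mover, a nonzero term requires an end that is the opposite mover. By (M), that end has function $Q_{y,1}$, so the term vanishes. If the middle edge is a stayer, both ends have zero counts, and only terms in which both are movers survive. They must be opposite. The middle edge then has $r_1=r_2=1$, so only its letter $\mathsf S$ contributes. By (6),

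$$\zeta_{\mathsf B}\zeta'_{\mathsf F}+\zeta_{\mathsf F}\zeta'_{\mathsf B}\in\mathcal R,$$

where the prime marks the second end. By (5), $\zeta_{\mathsf B}+\zeta'_{\mathsf B}\in\mathcal R+\mathcal I^2$.

Given any one-edge template, the extension property supplies two more such that the three left types are mutually adjacent, as are the three right types. Each pair of these edges forms the ends of a path as above. All three pairwise sums of their $\zeta_{\mathsf B}$ lie in $\mathcal R+\mathcal I^2$, and so each $\zeta_{\mathsf B}$ does.

It follows that every generator $z_p-1$ of $\mathcal I$ equals an element of $\mathcal R\cap\mathcal I$ modulo $\mathcal I^2$. Taking products gives $\mathcal I^j\subset\mathcal R+\mathcal I^{j+1}$ for all $j\geq0$. Iterating proves the lemma. ∎

We need one extra letter. Let $\mathsf B^+$ have the same $(d_1,d_2)$ as $\mathsf B$ and the function $Q_{y,r_2+1}$.

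**Lemma 4** (Independence). *Give each edge of a template a base and one of the alphabets $\{\mathsf S,\mathsf L,\mathsf F\}$, $\{\mathsf S,\mathsf L,\mathsf B\}$ or $\{\mathsf B,\mathsf B^+\}$. The resulting functions $\langle w\rangle$ are linearly independent.*

*Proof.* Consider a nontrivial linear relation. Among the words occurring in it, choose an inclusion-minimal set $W$ of edges with letters other than $\mathsf S$. Apply $[a^y]$ to each edge outside $W$. Only words whose non-$\mathsf S$ set is exactly $W$ remain.

Among these, choose an inclusion-maximal set $M$ of movers. Apply $\mathrm{Mov}$ to the edges of $M$ that have three-letter alphabets. Only words whose mover set is exactly $M$ remain.

These words share $(d_1,d_2)$ on every edge, and hence share all counts. They differ only in choices between $\mathsf B$ and $\mathsf B^+$, whose functions are independent. Their coefficients must vanish, a contradiction. ∎

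### A.3 Proof of Lemma 2 (Imitation)

Let $\mathcal S=\mathcal R_{s+1}+\mathcal I^k\mathcal Z$. This is a subalgebra, so it suffices to treat a single level-$s$ template $G$.

By Lemma 3, $\mathcal S$ contains $\mathcal P$. The vector space $\mathcal Z/\mathcal S$ is therefore a $\mathcal P$-module annihilated by $\mathcal I^k$. In particular, multiplication by any element of $1+\mathcal I$ is invertible on it. We work in this quotient, where the right side of (4) is zero for every level-$(s+1)$ template. We must show that all $\psi_G(w)$ vanish.

**Step 1: tails.** For each edge $e$ of $G$, attach at one endpoint a *tail* of four new edges $f,g,f',g'$, in that order. Choose the new types one at a time, using the extension property, so that the only new interactions are between consecutive members of $e,f,g,f',g'$. The resulting template has level $s+1$. So does every template obtained by cutting some tails to length two or zero.

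Fix bases on $G$. If $e$ has base $y$, give $f,g,f',g'$ the bases $0,\,1-y,\,0,\,y$.

Each $u\in\{f,f'\}$ then has an inner and an outer neighbor with different bases. Its count is 1 when both or neither are displaced. The count takes one of the values $0,2$ when only the inner neighbor is displaced, and the other value when only the outer one is. Let $I_u$ and $O_u$ be the functionals $[Q_{0,r}]$ for these two values of $r$, respectively. If $\chi_t$ indicates that the value in question occurs in period $t$, the functional acts on the letter of $u$ by

$$\mathsf S\mapsto-\chi_1,\qquad \mathsf L\mapsto\chi_1-\chi_2,\qquad \mathsf F\mapsto\chi_1,\qquad \mathsf B\mapsto\chi_2. \tag{7}$$

For $I_u$, we have $\chi_1=1$ exactly when the inner letter is $\mathsf B$ and the outer is not. We have $\chi_2=1$ exactly when the inner letter is $\mathsf F$ and the outer is not. For $O_u$, exchange inner and outer.

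**Step 2: isolating the letter $\mathsf F$ on $g$.** Consider one tail, and leave the variables of all other edges untouched. Let $J$ be $I_f$ or $O_f$. Define a functional $J'$ on $g$ by $J'=\mathrm{Mov}$ in the first case and $J'=[Q_{1-y,0}]$ in the second.

If $f'$ is a stayer or is absent, $J\otimes J'$ keeps exactly those terms of $J$ in which $g$ is a mover and $f$ is not the opposite mover. For $J=I_f$, this is because (7) already excludes opposite movers. For $J=O_f$, it is because (7) forces $g$ to be a mover, and (M) applies.

Apply $J\otimes J'$ to the identity for the tail of length two. The result is

$$\Sigma_{\mathsf F}+\Sigma_{\mathsf B}=0, \tag{8}$$

where $\Sigma_\ell$ collects the terms in which $g$ has letter $\ell$.

Now use the tail of length four. Let $\Sigma(\ell_1,\ell_2,\ell_3)$ be the sum $\Sigma_{\ell_1}$, with each coefficient replaced by the one in which $(g,f',g')$ have letters $(\ell_1,\ell_2,\ell_3)$.

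First apply $J\otimes[Q_{1-y,0}]\otimes I_{f'}\otimes\mathrm{Mov}$ to $(f,g,f',g')$. By (7), $g$ and $g'$ must be opposite movers. If $f'$ is a mover, it must be opposite to $g$. By (M), the functional on $g$ removes this case, and also removes the case in which $f$ is opposite to $g$. Thus

$$-\Sigma(\mathsf B,\mathsf S,\mathsf F)+\Sigma(\mathsf B,\mathsf L,\mathsf F)-\Sigma(\mathsf F,\mathsf L,\mathsf B)=0.$$

Next apply $J\otimes J'\otimes O_{f'}\otimes[Q_{y,0}]$. By (7), $g'$ must be a mover. If $f'$ is a mover, it must be opposite to $g'$, and the functional on $g'$ removes this case. So $f'$ is a stayer, and $J\otimes J'$ acts as described above. Thus

$$-\Sigma(\mathsf F,\mathsf S,\mathsf B)+\Sigma(\mathsf F,\mathsf L,\mathsf B)-\Sigma(\mathsf B,\mathsf L,\mathsf F)=0.$$

Adding the two displays and using (6) gives $\zeta_{\mathsf F}\Sigma_{\mathsf B}+\zeta_{\mathsf B}\Sigma_{\mathsf F}=0$. With (8), this yields $(\zeta_{\mathsf F}-\zeta_{\mathsf B})\Sigma_{\mathsf F}=0$. The factor is invertible by (5). Hence $\Sigma_{\mathsf F}=0$ for both choices of $J$.

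**Step 3: three ways to remove a tail.** Suppose $g$ has letter $\mathsf F$. For $I_f$ we then have $\chi_1=\mathbf 1(e\text{ has letter }\mathsf B)$ and $\chi_2=0$. For $O_f$ we have $\chi_1=0$ and $\chi_2=\mathbf 1(e\text{ does not have letter }\mathsf F)$. We thus have three identities in which the variables of the tail no longer appear. In the table, the arguments of $\psi$ are the letters of $e$, or of $(e,f,g)$. All other letters are suppressed.

| Mode | Identity | Letters of $e$ and their coefficients |
|---|---|---|
| 0 | tail of length zero | $\ell\in\{\mathsf S,\mathsf L,\mathsf F,\mathsf B\}$: $\;\psi(\ell)$ |
| 1 | $\Sigma_{\mathsf F}=0$ for $I_f$ | $\mathsf B$: $\;\psi(\mathsf B,\mathsf L,\mathsf F)-\psi(\mathsf B,\mathsf S,\mathsf F)$; $\quad\mathsf B^+$: $\;\psi(\mathsf B,\mathsf F,\mathsf F)$ |
| 2 | $-\Sigma_{\mathsf F}=0$ for $O_f$ | $\ell\in\{\mathsf S,\mathsf L,\mathsf B\}$: $\;\psi(\ell,\mathsf L,\mathsf F)$ |

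The letter $\mathsf B^+$ arises from (M).

The new coefficients are fixed linear combinations over the letters of this tail. They therefore still obey (6) for every other tail, and we can remove the tails one after another. For each assignment $\mathbf j$ of modes to the edges of $G$, this produces an identity

$$\sum_w\psi^{\mathbf j}(w)\langle w\rangle=0 \tag{9}$$

over words on $G$.

Suppose that $e$ has mode 0 in $\mathbf j$ and letter $\mathsf B$ in $w$. Let $\mathbf j_1$ and $\mathbf j_2$ change the mode of $e$ to 1 and 2. The table and (6) give

$$\psi^{\mathbf j_2}(w)-\psi^{\mathbf j_1}(w)=\zeta_{\mathsf F}\,\psi^{\mathbf j}(w). \tag{10}$$

**Step 4: induction.** We show that $\psi^{\mathbf j}\equiv0$ by induction on the number of edges in mode 0. By (10), (5) and the induction hypothesis, $\psi^{\mathbf j}(w)=0$ whenever an edge in mode 0 has letter $\mathsf B$. This statement is vacuous in the initial case, where there are no such edges.

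The remaining words in (9) use the alphabets of Lemma 4, so their coefficients vanish too. Taking every edge in mode 0 gives $\psi_G\equiv0$. The bases on $G$ were arbitrary, so $z^\omega\in\mathcal S$ for every history $\omega$. ∎

## B Main results

### B.1 Proof of Theorem 1 (Upper Bound)

Here "with high probability" means with probability at least $1-\eta'$, for any given $\eta'>0$, with constants that may depend on $\eta'$. We intersect a bounded number of such events.

**Step 1: dependence.** Join two dyads if they are sides of a common live triangle. The resulting graph $\Gamma$ has degree at most $2\tau$. For a flexible dyad $e$, the variables $\mathbf 1(e\in\mathcal E_s)$ and $\mathbf 1(e\in\mathcal E_s)T_e$ depend only on shocks within distance three of $e$ in $\Gamma$. For any functions $X_e$ of these variables, it follows that

$$\operatorname{Var}\Big(\sum_eX_e\Big)\le C\sum_e\mathbb E X_e^2. \tag{11}$$

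Also, $T_e$ takes values in a finite set that depends only on $\tau$.

**Step 2: $\hat n_s\asymp n_s$ with high probability, for $s\le\tau$.** The second coordinate of $T_e$ is zero unless $e$ is informative. Hence $\hat n_s\le1+(V_s)_{22}\le Cn_s$.

Conversely, let $e$ be informative with $\tau_e\ge s$. Consider the event that $(D_{e1},D_{e2})=(0,1)$ and that every other flexible dyad within distance two of $e$ in $\Gamma$ is present in periods 1 and 2. This event has probability at least $c$, and it implies $e\in\mathcal E_s$.

Let $f$ be another flexible side of a triangle containing $e$. Given this event and all other outcomes, each of the four values of $(D_{e3},D_{f3})$ has probability at least $c$. So $T_e$ takes three values of the form $x$, $x+(1,0)'$ and $x+(0,1)'$, each with conditional probability at least $c$. Therefore

$$\mathbb E[\mathbf 1(e\in\mathcal E_s)T_eT_e']\succeq cI_2.$$

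Sum over the $n_s-1$ such dyads, and apply (11) and Chebyshev's inequality. With high probability, $\lambda_{\min}(V_s)\ge c(n_s-1)-C\sqrt{n_s}$. Since $\hat n_s\ge1$, this gives $\hat n_s\ge cn_s$.

**Step 3: the error at level $s$.** Let $\Delta=\hat\theta_s-\theta$ and $\|\Delta\|_V^2=\Delta'V_s\Delta$. On $\Theta$, the Hessian of the criterion is at most $-cV_s$. Hence

$$c\|\Delta\|_V^2\le\sum_{e\in\mathcal E_s}\Lambda(-T_e'\theta)\,T_e'\Delta. \tag{12}$$

Informative dyads with $\tau_e>s$ contribute at most $Cn_{s+1}\|\Delta\|$ to the right side. Any other flexible dyad is saturated whenever it belongs to $\mathcal E_s$.

For each pair $\pm x$ of nonzero values of $T_e$, let $W^+$ and $W^-$ count these other members of $\mathcal E_s$ with $T_e=x$ and $T_e=-x$. Put $W=W^++W^-$. Their contribution to (12) is $\xi\,x'\Delta$, where

$$\xi=W^+\Lambda(-x'\theta)-W^-\Lambda(x'\theta).$$

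Lemma 1 gives $\mathbb EW^+=e^{x'\theta}\,\mathbb EW^-$, so $\mathbb E\xi=0$. By (11), both $\xi$ and $W$ have variance at most $C\,\mathbb EW$.

It follows that $|\xi|\le C\sqrt W$ with high probability. If $\mathbb EW$ exceeds a large constant, apply Chebyshev's inequality to $\xi$ and to $W$. Otherwise use $|\xi|\le W$ and Markov's inequality.

Since $\sqrt W|x'\Delta|\le\|\Delta\|_V$, inequality (12) becomes

$$\|\Delta\|_V^2\le C\|\Delta\|_V+Cn_{s+1}\|\Delta\|.$$

If $\lambda=\lambda_{\min}(V_s)\ge1$, this gives $\|\Delta\|\le C(\lambda^{-1/2}+n_{s+1}/\lambda)$. If $\lambda<1$, then $n_s\le C$ by Step 2, and $\|\Delta\|$ is bounded by the diameter of $\Theta$. In both cases, with high probability,

$$\|\hat\theta_s-\theta\|\le C\big(n_s^{-1/2}+n_{s+1}/n_s\big). \tag{13}$$

**Step 4: selection.** Criterion (3) is at most 2, and it equals 2 for $s>\tau$. Hence $\hat s\le\tau$. By Step 2, for all $s\le\tau$ the criterion is within a constant factor of $n_s^{-1/2}+n_{s+1}/n_s$. Applying (13) at $\hat s$ gives $\|\hat\theta-\theta\|\le C\rho(\mathbf n)$. ∎

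### B.2 Proof of Theorem 2 (Lower Bound)

Write $\rho=\rho(\bar{\mathbf n})\le2$. Set $\delta=c_0\rho$ and $\theta_1=\theta_0+\delta v$, where $c_0$ is a small constant, so that $\theta_1\in\Theta$. Fix an integer $k>4/\epsilon$. The constants $C$ below do not depend on $c_0$ or $\kappa$.

**Step 1: lists of clusters.** We construct finite lists $\mathcal L_1,\dots,\mathcal L_\tau$, where $\mathcal L_s$ consists of level-$s$ clusters. Let $\mathcal L_1$ contain every one-edge template and one interacting pair of edges, all with zero fixed effects.

Given $\mathcal L_s$, let $\mathcal L_{s+1}$ contain enough clusters to represent, as in Lemma 2, every history of every member of $\mathcal L_s$. Also include a template in which some edge interacts with exactly $s+1$ others. Repeatedly attaching tails to an interacting pair produces one.

History probabilities are Lipschitz in $\theta$. For $\sigma\in\mathcal L_s$ with $s<\tau$, we therefore have

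$$\phi_\sigma^{\theta_1}-\phi_\sigma^{\theta_0}=\sum_{\sigma'\in\mathcal L_{s+1}}h_{\sigma\sigma'}\,\phi_{\sigma'}^{\theta_0}+E_\sigma,\qquad |h_{\sigma\sigma'}|\le C\delta. \tag{14}$$

Here $E_\sigma$ is a linear combination, with total absolute weight at most $C$, of polynomials of the form

$$(\text{monomial})\times\prod_{j=1}^k(z_{p_j}-1),\qquad p_1,\dots,p_k\text{ singles}. \tag{15}$$

Setting all variables to 1 shows that $\sum_{\sigma'}h_{\sigma\sigma'}=0$.

**Step 2: two priors.** Let $s^*$ be the first $s$ with $\bar n_s\le4\rho^{-2}$. It exists because $\rho\le\bar n_\tau^{-1/2}$. For $s<s^*$ we have $\bar n_s^{-1/2}<\rho/2$, so (2) gives $\bar n_{s+1}\ge\rho\bar n_s/2$.

Use $m=\lceil\bar n_1^{1-\epsilon/2}\rceil$ blocks, and put $\mu=\bar n_1/m\asymp\bar n_1^{\epsilon/2}$. Under prior 1, each block receives a Poisson number of copies of each $\sigma\in\mathcal L_s$, with mean $\bar n_s/m$. All these numbers are independent. Prior 0 is the same, except that for $s<s^*$ the mean for $\sigma'\in\mathcal L_{s+1}$ is

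$$\frac1m\Big(\bar n_{s+1}+\bar n_s\sum_{\sigma\in\mathcal L_s}h_{\sigma\sigma'}\Big).$$

Since $\bar n_s\delta\le2c_0\bar n_{s+1}$, this is within a factor of two of $\bar n_{s+1}/m$ when $c_0$ is small.

Give each block $\lceil C\mu\rceil$ agents of each side and type, and leave all remaining agents isolated. This uses at most $C\bar n_1$ agents. Degrees are $O(\mu)$, which is at most $\bar n_1^\epsilon$ for large $\bar n_1$. By a Poisson tail bound, the probability that the clusters fail to fit in some block is at most $me^{-c\mu}\to0$. In that event, leave the block without flexible dyads.

Only the lists $\mathcal L_{s'}$ with $s'\ge s$ contribute to $n_s$, so $\mathbb En_s\le C\bar n_s$. When all clusters fit, $n_s-1$ is at least a Poisson variable with mean at least $\bar n_s/2$. By the Markov and Chebyshev inequalities and $n_s\geq1$, each prior gives $\mathcal C_N(\bar{\mathbf n},\kappa)$ probability at least $1-C/\kappa-o(1)$. Choose $\kappa$ and $\underline n$ so that this is at least $7/8$.

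**Step 3: levels $s\ge s^*$.** Ignore the capacity of blocks for now. Let $P_j$ be the law of the piece counts under prior $j$ and parameter $\theta_j$. Define $P_*$ like $P_1$, except that clusters from lists with $s\ge s^*$ evolve under $\theta_0$.

Under $P_1$ and $P_*$, the counts of triples (block, cluster, history) are independent Poisson variables. The squared Hellinger distance between two such vectors is at most the sum of the squared differences of their root means. Here that sum is at most

$$C\sum_{s\ge s^*}\bar n_s\delta^2\le Cc_0^2 .$$

Hence $\mathrm{TV}(P_1,P_*)\le Cc_0$.

**Step 4: levels $s<s^*$.** A Poisson number of clusters with mean $\nu$ and generating function $\phi$ contributes $\nu(\phi-1)$ to the log generating function of a block. Let $\Psi_*$ and $\Psi_0$ be these log generating functions under $P_*$ and $P_0$. By (14),

$$\Psi_*-\Psi_0=\frac1m\sum_{s<s^*}\bar n_s\sum_{\sigma\in\mathcal L_s}E_\sigma .$$

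This is a combination of polynomials (15) with total weight at most $C\mu$. Moreover,

$$e^{\Psi_*}-e^{\Psi_0}=\int_0^1(\Psi_*-\Psi_0)\,e^{u\Psi_*+(1-u)\Psi_0}\,du .$$

Let $\|\cdot\|_1$ be the sum of the absolute coefficients of a power series. This norm is submultiplicative. Because $\mathcal L_1$ contains every one-edge template, the exponential in the integrand equals a probability generating function times $\prod_{p\text{ single}}e^{c\mu(z_p-1)}$. If $Y$ is Poisson with mean $\nu$, then

$$\|(z-1)e^{\nu(z-1)}\|_1=\mathbb E|Y/\nu-1|\le\nu^{-1/2}.$$

Apply this to each of the $k$ factors in (15), with $\nu=c\mu/k$. We obtain $\|e^{\Psi_*}-e^{\Psi_0}\|_1\le C\mu^{1-k/2}$. Summing over the independent blocks,

$$\mathrm{TV}(P_*,P_0)\le C\bar n_1^{\,1-k\epsilon/4}\to0 .$$

**Step 5: conclusion.** When all clusters fit, the data are obtained from the piece counts by the same random placement under both priors. For small $c_0$ and large $\underline n$, the two laws of the data are therefore within $1/4$ in total variation.

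The events $\{|v'(\tilde\theta-\theta_j)|\ge\delta/2\}$, $j=0,1$, cover the sample space. So for some $j$, event $j$ has probability at least $3/8$ under prior $j$ and parameter $\theta_j$. Designs outside $\mathcal C_N(\bar{\mathbf n},\kappa)$ account for at most $1/8$. Some design in the class therefore gives the event probability at least $1/4$. The theorem follows with $c=c_0/2$. ∎

### B.3 Proof of Corollary 1 (Minimax Rate)

Put $q=n_1^{-1/(\tau+1)}$, and suppose that $\rho(\mathbf n)>2q$. If $s\le\tau$ and $n_s\ge n_1q^{s-1}$, then $n_s\ge q^{-2}$, and (2) forces $n_{s+1}>qn_s$. Induction from $s=1$ gives $n_{\tau+1}>0$, a contradiction. So $\rho(\mathbf n)\le2q$, and Theorem 1 gives the upper bound.

For the lower bound, take $\bar n_1=\kappa(n+1)$, $q=\bar n_1^{-1/(\tau+1)}$ and $\bar n_s=\bar n_1q^{s-1}$. Then $\rho(\bar{\mathbf n})=q$. Every design in $\mathcal C_N(\bar{\mathbf n},\kappa)$ has at least $n$ informative dyads. Apply Theorem 2 with $N=\lceil\kappa\bar n_1\rceil$. ∎

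### B.4 Proof of Proposition 1 (Benchmarks)

(i) The event in Step 2 of B.1 makes $e$ saturated. Steps 1 to 3 of B.1 therefore apply with $s=1$ and with no contamination term.

(ii) An identifying two-star is a mover $ij$ such that no other dyad involving $i$, $j$ or one of their period-1 friends changes between periods 1 and 2. Theorem 1 of DGS implies the conclusion of Lemma 1 for every such dyad, with $T_e$ replaced by

$$\sum_f\begin{pmatrix}(D_{f2}-D_{f1})(D_{f3}-D_{f0})\\ (D_{f3}-D_{f1})(R_{f2}-R_{f0})-(D_{f3}-D_{f2})(R_{f1}-R_{f0})\end{pmatrix}.$$

The sum is over dyads involving $i$ or $j$. Their estimator is the conditional logit with this regressor.

With bounded degrees, the regressor takes boundedly many values. Both it and the two-star event depend only on shocks within a bounded distance in the opportunity graph, so (11) holds.

In Step 2 of B.1, require instead that every other flexible dyad involving $i$, $j$ or one of their opportunity-graph neighbors be present in periods 1 and 2. This event has probability at least $c$. On it, $e$ is an identifying two-star and the regressor equals $T_e$. Step 3 of B.1 then applies with no contamination term. ∎
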